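# The Computational Cost of Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double machine learning estimates a treatment effect with a bias equal to the product of two nuisance errors. Adversarial estimators of the Riesz representer can do better, but they must repeatedly search an entire function class. We determine how much of this computation is necessary. First, we find the minimax risk among estimators that call their learners at most $T$ times. Up to constants, it is the risk with unlimited computation plus the product rate divided by $\sqrt T$. Least squares calls attain this rate, and calls with arbitrary objectives cannot improve it. Second, we prove an equivalence that holds for every class of first-stage errors. Polynomial-size circuits can beat the product rate by a polynomial factor if and only if they can agnostically learn the class. The same condition characterizes asymptotically normal inference near a pilot estimate when the other nuisance is unrestricted. Both results are unconditional.

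## 1 Introduction

Treatment effects, policy effects and many other parameters have the form

$$\theta_0=\mathbb E[m(Z;g_0)],\qquad g_0(x)=\mathbb E[Y\mid X=x],$$

where $m$ is linear in its second argument. The Riesz representer $a_0$ is defined by $\mathbb E[m(Z;f)]=\mathbb E[a_0(X)f(X)]$ for all $f$. Double machine learning (DML) [4] fits $g_0$ and $a_0$ once each, with errors $r_g$ and $r_a$, and averages $m(Z;\hat g)+\hat a(X)(Y-\hat g(X))$. Its error is of order $n^{-1/2}+r_gr_a$. We call $r_gr_a$ the *product rate*.

Chernozhukov, Newey, Singh and Syrgkanis [5] estimate $a_0$ through a game in which an adversary looks for a violated moment:

$$\max_{f\in\mathcal F}\ \mathbb E_n\big[m(Z;f)-a(X)f(X)-f(X)^2\big].\tag{1}$$

They observe that $\hat a$ only has to withstand those $f$ that could be the regression error, which can be much easier than meeting the product condition. Recent work has developed this kind of balancing into statistically optimal rates [10, 11, 14].

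The price is the adversary. Section 5 of [5] solves the game for sparse linear functions and kernels, discusses heuristics for neural networks, and otherwise assumes an oracle for (1). This leaves two questions. How many times must such an oracle be called? And can some other estimator reach the same goal without one? We answer both.

**The number of calls.** Suppose that the outcome regression $\mu_0$ and the propensity score $\pi_0$ each have a learner. For $q\in\{\mu,\pi\}$, let $\epsilon_q$ be its approximation error, $\delta_q$ its critical radius, and $r_q=\epsilon_q+\delta_q$. Theorem 2 shows that the minimax risk for the average treatment effect, with $T\ge2$ calls to the learners, is of exact order

$$\frac1{\sqrt n}\;+\;\min\big\{\epsilon_\mu r_\pi+\delta_\mu^2,\ \epsilon_\pi r_\mu+\delta_\pi^2\big\}\;+\;\frac{r_\mu r_\pi}{\sqrt T}.$$

The first two terms are the risk with unlimited computation. The lower bound allows each call to minimize any objective, chosen after seeing the data and all earlier answers.

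**The need for an adversary.** An estimator may instead use its knowledge of the function class in some other way. Theorem 4 covers all such estimators. Let the error of one pilot estimate be a small multiple of a function in a class $\mathcal H$, and put no structure on the other nuisance. For every $\mathcal H$, the following tasks are either all efficiently solvable or all intractable:

- agnostic learning of $\mathcal H$;
- asymptotically normal root-$n$ inference;
- improving on the product rate by any polynomial factor.

Agnostic learning is a relaxed form of (1): given labels that correlate with some member of $\mathcal H$, find any function that correlates with them. The proof extracts such a function from an arbitrary estimator, by running it on synthetic data and recording how its output responds to a single observation.

### 1.1 Applications: Refitting Budgets and Model Choice

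**Refitting Budgets.** Take correctly specified classes with effective dimensions $p_q=n\delta_q^2$, where $p_\mu\le p_\pi$ and $p_\mu\lesssim\sqrt n$. In the worst case, root-$n$ estimation takes order $1+p_\mu p_\pi/n$ fits. With no usable propensity model it takes order $p_\mu$ fits, one per parameter. Any procedure that makes a bounded number of fits has the worst-case rate of DML, whatever targeting or calibration it applies afterwards.

**Model Choice.** A model can be easy to fit and hard to debias. Theorem 4 turns each algorithm for agnostic learning into a debiasing method, and each hardness result into an impossibility result for inference. Section 5 places sparse linear functions and kernels on the tractable side. A single neuron is on the other side under a standard assumption, and a single leaf of a tree is at least as hard as learning DNF formulas.

### 1.2 Related Work

**Adversarial Estimation.** Our estimator builds on the criterion of [5] and on its Appendix C on local representers. Like Hirshberg and Wager [13], we fit the weights on the evaluation sample without using its outcomes. Proposition 15 of [5] bounds the number of oracle calls that suffice to solve the empirical game. It gives no lower bound and does not treat the effect of early stopping on $\hat\theta$.

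**Structure-Agnostic Optimality.** When only two pilot estimates are available, the product rate is optimal [2, 15]. When the classes can be searched freely, it can be improved [11, 10]. Gu [10] obtains the upper bound given by our first two terms, including versions for treatment effects. Hu and Simchi-Levi [14] prove the matching lower bound for the partially linear model and list treatment effects as open. Theorem 2 has these two regimes as its endpoints and determines everything between them. For the terms that do not involve $T$, we use the cross-sample device of [10] and mixtures in the style of [24, 14].

**Boosting and Multiaccuracy.** The potential argument in our upper bounds is standard in boosting and multiaccuracy [12]. Kim et al. [20] use multiaccuracy to estimate means under covariate shift. Producing a multicalibrated *function* is known to be closely tied to weak agnostic learning [12], and lower bounds on boosting rounds go back to [8]. Our converses differ in two ways: the estimator outputs only a number, and our oracle returns exact optimizers.

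**Learning from Tests.** Hybrid arguments that turn refutation algorithms into learners appear in [26, 21]. The use of a minimax argument with solved instances as advice follows [6, 22]. The new obstacle here is that valid input for a causal estimator depends on the very function that we want to learn. Lemma 10 removes this dependence.

## 2 Refitted Adversarial Estimator

Let $\mathbb E_n$ be the average over $n$ independent copies of $Z$. Write $\|\cdot\|_2$ and $\|\cdot\|_{2,n}$ for the population and empirical norms of functions of $X$, and $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. For a regression class $\mathcal G$, put

$$\mathcal F=\operatorname{star}(\partial\mathcal G)=\{t(g-g'):g,g'\in\mathcal G,\ t\in[0,1]\},\qquad \Psi_n(a,f)=\mathbb E_n[m(Z;f)-a(X)f(X)].$$

We assume that optimizers exist and suprema are measurable, as they are for finite classes. Ties are broken by a fixed order on functions.

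**ASSUMPTION 1.** *For some constant $M\ge1$ and some $\delta>0$:*

1. *$m(Z;\cdot)$ depends on $Z$ only through a vector $V$ that includes $X$, and $\mathbb E[Y\mid V]=g_0(X)$.*
2. *$\mathbb E[m(Z;f)^2]\le M^2\|f\|_2^2$ for all bounded $f$.*
3. *$Y$, $a_0$ and all $g\in\mathcal G$ are bounded by $M$.*
4. *With independent Rademacher signs $\varepsilon$,*
$$\mathbb E\sup_{f\in\mathcal F:\|f\|_2\le\delta}\big\{|\mathbb E_n[\varepsilon f(X)]|+|\mathbb E_n[\varepsilon\,m(Z;f)]|\big\}\le M\delta^2.$$

Let $\hat g\in\mathcal G$ and $\hat a$ be pilots fitted on separate data, which we treat as fixed. Set

$$\mathcal F_0=\{\pm(g-\hat g):g\in\mathcal G\},\qquad Q_n(f)=\mathbb E_n[f(X)^2+m(Z;f)^2].$$

Starting from $a_1=\hat a$, iterate

$$f_t\in\arg\max_{f\in\mathcal F_0}\ \Psi_n(a_t,f)-\lambda Q_n(f),\qquad a_{t+1}=a_t+\lambda f_t.\tag{2}$$

For a number of rounds $S$, the estimator is

$$\hat\theta=\mathbb E_n\big[m(Z;\hat g)+\bar a(X)(Y-\hat g(X))\big],\qquad \bar a=\frac1S\sum_{t=1}^S a_t.$$

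**Remark 1 (Least squares suffices).** Step (2) minimizes

$$\mathbb E_n\big[(m(Z;f)-\tfrac1{2\lambda})^2+(f(X)+\tfrac{a_t(X)}{2\lambda})^2\big].$$

This takes two least squares fits over $\mathcal G$, one for each sign. Hence $\bar a$ costs $2(S-1)$ fits, and $S=1$ is DML.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\|\hat g-g_0\|_2\le r_g$, $\|\hat a-a_0\|_2\le r_a$, and $\|g_*-g_0\|_2\le\epsilon$ for some $g_*\in\mathcal G$, where $\max\{\epsilon,\delta\}\le r_g\le r_a$. Let $1\le S\le(r_a/r_g)^2$ and $\lambda=r_a/(r_g\sqrt S)$. Then with probability at least $1-\zeta$,*

$$\Big|\hat\theta-\mathbb E_n\big[m(Z;g_0)+a_0(X)(Y-g_0(X))\big]\Big|\le C\Big(\epsilon r_a+\frac{r_gr_a}{\sqrt S}+\frac{r_a}{\sqrt n}\Big),$$

*where $C$ depends only on $M$ and $\zeta$.*

At the largest permitted $S$, the middle term is of order $r_g^2$. Whenever the bound is $o(n^{-1/2})$, the estimator is asymptotically linear with the usual influence function.

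## 3 Minimax Rate with a Budget of Oracle Calls

From now on $Z=(W,D,Y)$, with $D\in\{0,1\}$, $|Y|\le1$, and $Y=0$ when $D=0$. Put

$$\mu_0(w)=\mathbb E[Y\mid D=1,W=w],\qquad \pi_0(w)=\Pr(D=1\mid W=w)\in[\tfrac14,\tfrac34],\qquad\theta_0=\mathbb E[\mu_0(W)].$$

This is the average treatment effect when untreated outcomes are zero. A general average treatment effect is a difference of two such parameters. The Riesz representer is $a_0=D/\pi_0(W)$.

Fix budgets $\epsilon_q\in[0,1]$ and $\delta_q\in[n^{-1/2},1]$ for $q\in\{\mu,\pi\}$, and let $r_q=\epsilon_q+\delta_q$. An *admissible problem* is a law of $Z$ together with classes $\mathcal G_\mu$ and $\mathcal G_\pi$, valued in $[-1,1]$ and $[\frac14,\frac34]$ respectively, such that for each $q$,

$$\min_{g\in\mathcal G_q}\|g-q_0\|_2\le\epsilon_q,\qquad \mathbb E\sup_{f\in\operatorname{star}(\partial\mathcal G_q):\|f\|_2\le\delta_q}|\mathbb E_n[\varepsilon f(W)]|\le\delta_q^2.\tag{3}$$

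**Definition 1 (Oracle estimator).** A *call* names one of the two classes and an arbitrary real-valued objective on functions. It returns a minimizer over that class, as a whole function. A *$T$-call estimator* knows the budgets, sees the data, and may randomize and compute without limit. It has access to the classes only through at most $T$ adaptively chosen calls.

Let $R_n(T)$ be the infimum of all $\rho$ for which some $T$-call estimator satisfies $\Pr(|\hat\theta-\theta_0|>\rho)\le0.1$ on every admissible problem.

**Theorem 2.** *For all $n\ge3$, all $T\ge2$ and all budgets,*

$$R_n(T)\asymp\frac1{\sqrt n}+\Gamma+\frac{r_\mu r_\pi}{\sqrt T},\qquad\Gamma=\min\big\{\epsilon_\mu r_\pi+\delta_\mu^2,\ \epsilon_\pi r_\mu+\delta_\pi^2\big\},$$

*with universal constants. The upper bound uses only weighted least squares calls. The lower bound uses only finite classes. Its first two terms hold even for estimators that know both classes completely.*

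**Corollary 3.** *Along any sequence of budgets, $R_n(T)=O(n^{-1/2})$ if and only if $\Gamma=O(n^{-1/2})$ and $n\,r_\mu^2r_\pi^2=O(T)$.*

**Remark 2 (Source of the last term).** The hard problems split the covariate space into $100T$ blocks and confine the confounding to one of them. Every block contains decoy functions. Until a call has returned a decoy from the confounded block, every objective that the estimator can form prefers some decoy to the truth, with high probability. This is a worst-case statement. Particular classes, such as linear spaces, need fewer calls.

## 4 Debiasing Is Equivalent to Agnostic Learning

We now give the estimator full knowledge of the class and limit only its computation. A *circuit* means a randomized Boolean circuit, so polynomial-size circuits include all polynomial-time algorithms. Let $\mathcal H=(\mathcal H_k)_{k\ge1}$, where $\mathcal H_k$ is any nonempty set of functions $\{\pm1\}^k\to[-1,1]$.

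**Definition 2 (Agnostic learning).** The class $\mathcal H$ is *efficiently agnostically learnable* if there is a polynomial $q$ with the following property. For each $k$ and $\rho\in(0,1)$, some circuit of size $q(k/\rho)$ reads independent examples from an arbitrary law of $(x,y)\in\{\pm1\}^k\times\{\pm1\}$. It outputs a circuit $h:\{\pm1\}^k\to[-1,1]$ such that

$$\sup_{f\in\mathcal H_k}|\mathbb E[yf(x)]|\ge\rho\quad\Longrightarrow\quad\mathbb E[yh(x)]\ge\frac1{q(k/\rho)}\ \text{ with probability at least }\tfrac12.$$

The output need not belong to $\mathcal H_k$. This is the weak form of agnostic learning [19], which boosting converts into the usual form [16, 7].

In this section, treated outcomes are $\pm1$ and $|\mu_0|\le1/2$. We normalize the pilots to $\hat\mu=0$ and $\hat\pi=1/2$. The errors in the regression and in the Riesz weight are then $\mu_0$ and $1/\pi_0-2$. Choose either one and call it the *modelled error*.

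Let $\mathcal M(k,K,\tau,r)$ be the set of laws such that:

- $W=(j,x)$, where the stratum $j$ is uniform on $\{1,\dots,K\}$ and $x\in\{\pm1\}^k$;
- the modelled error equals $\tau f_j(x)$ for some $f_1,\dots,f_K\in\mathcal H_k$;
- the other error is an arbitrary function bounded by $r$.

The product rate in this model is $\tau r$.

**Theorem 4.** *For every $\mathcal H$, and for either choice of modelled error, the following are equivalent.*

**(a) Learning.** *$\mathcal H$ is efficiently agnostically learnable.*

**(b) Normal inference.** *There is a polynomial $q$ with the following property. For all $k$, $B\ge1$, $\eta\in(0,1)$ and $n\ge q(kB/\eta)$, some circuit of size $q(n)$ maps $n$ observations to $\hat\theta$ and $\hat\sigma\in(0,q(k)]$ with*

$$\sup_z\big|\Pr\{\sqrt n(\hat\theta-\theta_0)\le z\hat\sigma\}-\Phi(z)\big|\le\eta$$

*for every law in $\mathcal M(k,1,\tau,\infty)$ and every $0\le\tau\le B/\sqrt n$.*

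**(c) Beating the product rate.** *There are $\alpha\in(0,1/2)$, $\beta\ge0$ and $c>0$ with the following property. For all large $n$ and all $k\le n^c$, some circuit of size polynomial in $n$ satisfies*

$$\Pr\big(|\hat\theta-\theta_0|\le n^{-\alpha-\beta-c}\big)\ge0.9$$

*for every law in $\mathcal M(k,\lceil n^{1-2\alpha}\rceil,n^{-\alpha},n^{-\beta})$.*

*Moreover, (a) implies (c) for every $\alpha\in(0,1/2)$ with $\beta=0$.*

**Remark 3 (The models).** In (b) the pilot has parametric accuracy. In (c) its error is $\tau\asymp\sqrt{K/n}$, the sampling error of a fit with one coefficient per stratum. Both models are small, so the necessity of (a) passes to every model that contains them. In particular, normal inference over a star-shaped regression class requires agnostic learning of that class.

**Remark 4 (Algorithms and unlabeled data).** The equivalence of (a) and (b) also holds with ordinary polynomial-time algorithms in place of circuits. If the estimator receives polynomially many extra draws of $(W,D)$, statement (b) remains equivalent to (a), and it then extends to all $\tau\le1/2$. Appendix C.4 proves both claims.

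**Remark 5 (Scope).** The theorem decides whether a polynomial improvement is possible. It does not identify the best exponent available from an arbitrary agnostic learner. With an exact least squares oracle, Theorem 2 gives the best worst-case rate.

## 5 Example Function Spaces

All classes below can be agnostically learned from polynomially many examples if computation is free. Only computation separates them.

### 5.1 Sparse Linear Functions and Kernels

Let $\mathcal H_k$ be the symmetric convex hull of polynomially many efficiently computable features bounded by one. Choosing the signed feature with the largest empirical correlation satisfies Definition 2.

Next let $\mathcal H_k$ be the unit ball of a reproducing kernel Hilbert space whose kernel $\mathsf K$ is efficiently computable and bounded by one. From $N$ examples form $h=\mathbb E_N[y\,\mathsf K(x,\cdot)]$. The population version of $h$ has Hilbert norm $\sup_f|\mathbb E[yf]|\ge\rho$, so $\mathbb E[yh]\ge\rho^2-O_P(N^{-1/2})$. Thus (b) and (c) hold for both families.

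### 5.2 Neural Networks

Fix $\gamma\in[0,1)$ and let $\sigma(z)=\max\{z,\gamma z\}$. Consider a single neuron:

$$\mathcal H_k=\{x\mapsto\sigma(w_0+w'x):|w_0|+\|w\|_1\le1\}.$$

We use the standard *learning parity with noise* assumption [3]. Let $I\subseteq\{1,\dots,k\}$ be uniformly random and fixed across examples. In each example $x$ is uniform, and $y=\prod_{i\in I}x_i$ is flipped with probability $1/4$. The assumption says that polynomial-size circuits cannot distinguish such examples from examples with independent fair labels with constant advantage.

**Corollary 5.** *Under this assumption, (b) and (c) both fail for a single neuron.*

When the regression is the modelled error, $\mu_0$ is itself one neuron in the $p=K(k+1)$ inputs $e_j\otimes(1,x)$. For $\gamma>0$, the convex matching loss of [1] fits it with in-sample error $O_P(\sqrt{p/n})$ under every design (Appendix D). The difficulty therefore lies in debiasing, and not in fitting the regression.

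### 5.3 Trees

Let $\mathcal H_k$ consist of the indicators of conjunctions of literals, including the empty conjunction. Each is one leaf of a decision tree.

**Corollary 6.** *If (b) or (c) holds for this class, then DNF formulas are PAC learnable by polynomial-size circuits under arbitrary distributions.*

## A Proofs from Section 2

Constants in this appendix depend only on $M$ and $\zeta$.

### A.1 Localized Concentration

The next lemma is a standard localization argument; compare [27, Chapter 14].

**Lemma 7.** *Under Assumption 1, with probability at least $1-\zeta$, every $f\in\mathcal F$ satisfies*

$$\|f\|_2^2\le2\|f\|_{2,n}^2+C\delta^2,\qquad|\Psi_n(a_0,f)|+|\mathbb E_n[(Y-g_0)f]|\le\tfrac14\|f\|_{2,n}^2+C\delta^2.$$

*If some $g_*\in\mathcal G$ is within $\epsilon$ of $g_0$, the least squares fit over $\mathcal G$ is within $C(\epsilon+\delta)$ of $g_0$ with probability at least $1-2\zeta$.*

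*Proof.* For $t\ge1$, let $\mathcal F(t)=\{f\in\mathcal F:\|f\|_2\le t\delta\}$. Since $\mathcal F$ is star-shaped, $\mathcal F(t)\subseteq t\mathcal F(1)$. Consider the centered empirical processes of $f^2$, $m(Z;f)-a_0f$ and $(Y-g_0)f$. By symmetrization and contraction, each has expected absolute supremum over $\mathcal F(t)$ at most $C_0t\delta^2$, where $C_0\ge1$ depends only on $M$.

Take $t=6C_0/\zeta$. By Markov's inequality, all three suprema are at most $t^2\delta^2/2$ with probability $1-\zeta$. Rescale any $f\notin\mathcal F(t)$ to have norm $t\delta$. It follows that, for all $f\in\mathcal F$, the first process is at most $\frac12\max\{\|f\|_2,t\delta\}^2$ and the other two are at most $\frac12t\delta\max\{\|f\|_2,t\delta\}$. The displayed bounds follow by the AM–GM inequality.

If $\tilde g$ is the least squares fit and $f=\tilde g-g_*$, then

$$\|f\|_{2,n}^2\le2\mathbb E_n[(Y-g_0)f]+2\|g_0-g_*\|_{2,n}\|f\|_{2,n}.$$

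Markov's inequality gives $\|g_0-g_*\|_{2,n}\le C\epsilon$, and the last claim follows. □

### A.2 Proof of Theorem 1

We intersect a fixed number of events, each with failure probability a small multiple of $\zeta$. Work on the event of Lemma 7. Let $f_*=g_*-\hat g$. By Markov's inequality we may also assume

$$\|\hat a-a_0\|_{2,n}\le Cr_a,\qquad\|g_0-g_*\|_{2,n}\le C\epsilon,\qquad Q_n(f_*)\le Cr_g^2.$$

**Progress per round.** Let $v_t$ be the maximum in (2). Since $0\in\mathcal F_0$, we have $v_t\ge0$. Lemma 7 and $\lambda\ge1$ give

$$\langle a_0-a_t,f_t\rangle_n=\Psi_n(a_t,f_t)-\Psi_n(a_0,f_t)\ge v_t+\tfrac\lambda2\|f_t\|_{2,n}^2-C\delta^2.$$

Expanding the square,

$$\|a_{t+1}-a_0\|_{2,n}^2\le\|a_t-a_0\|_{2,n}^2-2\lambda v_t+2C\lambda\delta^2.$$

Now $\lambda S\delta^2\le r_ar_g\sqrt S\le r_a^2$. Summing over rounds therefore yields

$$\|\bar a-a_0\|_{2,n}\le Cr_a,\qquad\frac1S\sum_{t\le S}v_t\le\frac{Cr_a^2}{\lambda S}=\frac{Cr_gr_a}{\sqrt S}.$$

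Both $\pm f_*$ lie in $\mathcal F_0$, so $|\Psi_n(a_t,f_*)|\le v_t+\lambda Q_n(f_*)$. Averaging over $t$ gives $|\Psi_n(\bar a,f_*)|\le Cr_gr_a/\sqrt S$.

**Concluding.** The difference in the theorem equals

$$-\Psi_n(\bar a,f_*)-\Psi_n(a_0,g_0-g_*)+\langle\bar a-a_0,g_0-g_*\rangle_n+\mathbb E_n[(\bar a-a_0)(Y-g_0)].$$

We have bounded the first term. The second has mean zero and standard deviation at most $2M\epsilon/\sqrt n$. The third is at most $C\epsilon r_a$ in absolute value. Finally, $\bar a$ is a function of $V_1,\dots,V_n$. Given these, the fourth term has mean zero and variance at most $M^2\|\bar a-a_0\|_{2,n}^2/n$. Chebyshev's inequality completes the proof. □

## B Proofs from Section 3

Label the nuisances $1$ and $2$ so that $r_1\le r_2$. Then

$$\epsilon_1r_2+\delta_1^2\le r_1r_2\le4(\epsilon_2r_1+\delta_2^2),\qquad r_1^2\le2(\epsilon_1r_2+\delta_1^2).$$

Hence $\Gamma\asymp\epsilon_1r_2+\delta_1^2$ and $r_1^2\lesssim\Gamma$.

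### B.1 Upper Bound in Theorem 2

Form three folds of size $\lfloor n/3\rfloor$. Passing to a fold raises the complexities in (3) by at most a constant factor. Fit $\hat\mu$ and $\hat\pi$ by least squares on the first fold. By Lemma 7, their errors are at most $Cr_\mu$ and $Cr_\pi$ with probability $0.98$.

We apply Theorem 1 with $r_g=C'r_1$, $r_a=C'r_2$ and $S=\lfloor\min\{T/2,(r_2/r_1)^2\}\rfloor$. Including the pilots, this uses $2S\le T$ calls. In both cases below, Assumption 1 follows from (3), overlap and contraction.

**The regression is nuisance 1.** On the second fold use $X=(D,W)$, the class $\{D\mu(W):\mu\in\mathcal G_\mu\}$, the moment $m(Z;g)=g(1,W)$, and the pilot $\hat a=D/\hat\pi(W)$.

**The propensity score is nuisance 1.** Put

$$U=1-\frac D{\hat\pi(W)},\qquad u_0=\mathbb E[U\mid W]=1-\frac{\pi_0}{\hat\pi},\qquad R=\frac{D(Y-\hat\mu(W))}{\hat\pi(W)}.$$

Since $\mathbb E[R\mid W]=(1-u_0)(\mu_0-\hat\mu)$,

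$$\theta_0=\mathbb E[\hat\mu(W)+R]+\mathbb E[R\,u_0(W)]+\mathbb E[u_0^2(\mu_0-\hat\mu)].$$

Estimate the first term by a sample mean. The last term is $O(r_\pi^2)$ and can be dropped.

For the middle term, pair each $(W,U)$ from the second fold with an independent $(W',R')$ from the third. Use outcome $U$, regressor $W$, moment $m(Z;g)=R'g(W')$ and class $\{1-\pi/\hat\pi:\pi\in\mathcal G_\pi\}$, which contains zero. Take both pilots equal to zero. The regression $u_0$ has norm $O(r_\pi)$ and approximation error $O(\epsilon_\pi)$. The representer $\mathbb E[R\mid W]$ has norm $O(r_\mu)$.

In both cases the calls are weighted least squares fits. With probability at least $0.9$, the error is $O(n^{-1/2}+\epsilon_1r_2+r_1^2+r_1r_2/\sqrt T)$. □

### B.2 A Symmetric Experiment

Let $u,v\in[-\frac12,\frac12]^N$ and $W=(I,\varsigma)$, where $\varsigma=\pm1$. Draw $I$ uniformly from $\{1,\dots,N\}$ and, independently, a fair $D$.

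- If $D=0$, give $\varsigma$ mean $u_I$.
- If $D=1$, let $\varsigma$ be fair and let $Y=\pm1$ have mean $\varsigma v_I$.

Then

$$\pi_0=\frac1{2+\varsigma u_I},\qquad\mu_0=\varsigma v_I,\qquad\theta_0=\frac1{2N}\sum_iu_iv_i.$$

Up to an independent fair sign, an observation consists of $I$, $D$ and one bit. The bit is $\varsigma$, with mean $u_I$, or $\varsigma Y$, with mean $v_I$. Call these $u$-bits and $v$-bits. The experiment is symmetric in $u$ and $v$, so we may let $v$ describe nuisance 1 and $u$ describe nuisance 2.

Identify the two classes with sets of vectors $\mathcal V$ and $\mathcal U$. Either of the following ensures (3) for nuisance $q$:

- its class is $\{0\}$ and its vector has root mean square at most $\epsilon_q$;
- its class contains its vector and has log-cardinality $\ell\le n\delta_q^2/16$.

For the second, Bernstein's maximal inequality bounds the complexity in (3) by $2\delta_q\sqrt{\ell/n}+4\ell/(3n)\le\delta_q^2$.

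We let $N\to\infty$ with all other quantities fixed. The observed indices are then distinct with probability $1-o(1)$. Below, $c$ is a small universal constant.

### B.3 The Terms That Do Not Depend on $T$

For the term $n^{-1/2}$, take $W=\pm1$ with mean $\pm c/\sqrt n$. Let $\pi_0=1/2$ and $\mu_0(w)=w$, use singleton classes, and apply Le Cam's two-point bound.

Next let $0<s\le t\le1/2$ with $nt^2\ge1$. Draw $L=\lceil100e^{nt^2}\rceil$ independent uniform sign vectors $h_l$. Choose a uniform $l$ and a fair sign $\omega$. Set $u=th_l$ and $v=\omega sh_l$, so that $\theta_0=\omega st/2$.

Condition on $\omega$, the treatments and distinct indices. The likelihood ratio of the bits against fair bits is an average of $L$ terms, one for each $h_l$. For each fixed bit string, these terms are independent with mean one. The expected $\chi^2$ divergence is therefore at most $(1+t^2)^n/L\le0.01$.

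It follows that, even given the list, the laws under $\omega=\pm1$ have expected total variation distance at most $0.1+o(1)$. Every estimator errs by at least $st/2$ with probability above $0.4$.

The lists $\{\pm sh_l\}$ and $\{th_l\}$ have log-cardinality at most $7nt^2$. Take $\mathcal U=\{0\}$ if $\epsilon_2\ge\delta_2$, and $\mathcal U=\{th_l\}$ otherwise. Two choices are admissible:

- $(s,t)=(c\epsilon_1,cr_2)$ with $\mathcal V=\{0\}$;
- $(s,t)=(c\delta_1,c\delta_1)$ with $\mathcal V=\{\pm sh_l\}$.

If $nt^2<1$ or $s=0$, then $st$ is already dominated by $n^{-1/2}$. Hence $R_n(T)\gtrsim n^{-1/2}+\Gamma$, even when the classes are known.

### B.4 A Correlation Inequality

We need a form of reverse hypercontractivity [23]. We include a proof by the entropy method; compare [18].

**Lemma 8.** *Let $(\xi_i,\xi_i')$ be finitely many independent pairs of signs, each taking all four values with probability at least $1/16$. For all sets $A,A'$,*

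$$\Pr(\xi\in A,\ \xi'\in A')\ge\big(\Pr(\xi\in A)\Pr(\xi'\in A')\big)^{32}.$$

*Proof.* Assume that the right side is positive. Let $P=\bigotimes_iP_i$ be the joint law. We build a coupling $R$ of the law of $\xi$ given $A$ and the law of $\xi'$ given $A'$, one coordinate at a time.

Given its own past, each conditioned law prescribes a distribution for its next sign. Let $d_i$ and $d_i'$ be the total variation distances of these distributions from the marginals of $P_i$. Draw from $P_i$ and correct each sign by a maximal coupling. The resulting law $R_i$ has the prescribed marginals and is within $d_i+d_i'$ of $P_i$. Thus

$$\mathrm{KL}(R_i\|P_i)\le\chi^2(R_i\|P_i)\le32(d_i+d_i')^2\le32(2d_i^2+2d_i'^2).$$

Pinsker's inequality and the chain rule give

$$\mathrm{KL}(R\|P)\le32\Big(\log\frac1{\Pr(\xi\in A)}+\log\frac1{\Pr(\xi'\in A')}\Big).$$

Since $R$ is supported on $A\times A'$, the left side is at least $\log(1/P(A\times A'))$. □

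### B.5 The Term That Depends on $T$

It remains to prove $R_n(T)\gtrsim\delta_1r_2/\sqrt T$. Set $s=c\delta_1$, $t=cr_2$ and $K=100T$. By Section B.3 we may assume $st/\sqrt K\ge\max\{s^2,n^{-1/2}\}$. This implies

$$s\sqrt K\le t\le\tfrac12,\qquad K\le ns^2,\qquad K^2\le nt^2.\tag{4}$$

Put

$$p=\frac{e^{-ns^2}}{3\cdot10^4\,T},\qquad L=\big\lceil10^4\,Te^{nt^2/K}\big\rceil,\qquad L'=\lceil p^{-65}\rceil.$$

**The random problem.** Split the $N$ indices into $K$ equal blocks. A *noisy copy* of a sign vector flips each entry independently with probability $1/4$. Independently for each block $j$, draw:

- independent uniform sign vectors $c_j$ and $c_j'$, and set $w_{j,0}=(c_j+c_j')/2$;
- fresh independent vectors $w_{j,1},\dots,w_{j,L}$ with the same law as $w_{j,0}$;
- conditionally independent noisy copies $h_{j,1},\dots,h_{j,L'}$ of $c_j'$.

Finally draw a uniform block $J$, a fair sign $\omega$, and a noisy copy $h_*$ of $c_J$.

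For a sign vector $h$ on one block, let $[h]$ equal $s\sqrt K\,h$ on that block and zero elsewhere. Call the vectors $\pm[h_{j,l}]$ *decoys*. Define

$$u=t(w_{1,0},\dots,w_{K,0}),\qquad v=\omega[h_*],\qquad\mathcal V=\{v\}\cup\{\text{all decoys}\}.$$

If $\epsilon_2\ge\delta_2$, let $\mathcal U=\{0\}$. Otherwise let

$$\mathcal U=\{t(w_{1,l_1},\dots,w_{K,l_K}):0\le l_1,\dots,l_K\le L\}.$$

By (4),

$$\log|\mathcal V|\lesssim ns^2+\log K\lesssim ns^2,\qquad\log|\mathcal U|\lesssim nt^2+K\log K\lesssim nt^2.$$

The constants do not depend on $c$, so the problem is admissible when $c$ is small. Each coordinate of $w_{J,0}h_*$ has mean $1/4$. With probability $1-o(1)$, therefore,

$$\omega\theta_0\ge\frac{st}{10\sqrt K}.\tag{5}$$

**Two changes of measure.** Let $P$ be the joint law of the problem, the data and the estimator's coins. Obtain $Q$ by making the $v$-bits in block $J$ fair, and $Q_0$ by making all bits in block $J$ fair. Each observation falls in that block with probability $1/K$. Multiplying second moments over observations gives

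$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le e^{ns^2},\qquad\max\Big\{\mathbb E_{Q_0}\Big(\frac{dP}{dQ_0}\Big)^2,\ \mathbb E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2\Big\}\le e^{nt^2/K}.\tag{6}$$

**A reference run.** Let $\mathcal V^-$ consist of the decoys outside block $J$. Let $\mathcal U^-$ be defined like $\mathcal U$ but with $l_J\ne0$, or let it be $\{0\}$ if $\mathcal U$ is. The *reference run* applies the estimator to the same data and coins, with classes $(\mathcal V^-,\mathcal U^-)$.

Together with the tie-breaking rule, each objective defines a total order of preference. Define three events along the reference run.

- $E_1$: at some call to $\mathcal U^-$, the class $\mathcal U$ would give a different answer.
- $E_2$: at some call to $\mathcal V^-$, a decoy in block $J$ is preferred to the answer.
- $E_3$: at some call to $\mathcal V^-$, the vector $v$ is strictly preferred to every decoy in block $J$.

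Outside their union, the actual run equals the reference run, by induction on the calls.

We also record one fact. Given distinct indices, the collection

$$(\text{data},\ \text{coins},\ J,\ \omega,\ \mathcal U^-,\ \text{all decoys})\quad\text{has the same law under }P\text{ and }Q.\tag{7}$$

Indeed, a $v$-bit at index $i$ of block $J$ has mean $\omega s\sqrt K\,h_{*,i}$. The sign $h_{*,i}$ is fair, and neither it nor $c_{J,i}$ affects anything else in the collection.

**Bounding $E_1$.** This event is empty if $\mathcal U=\{0\}$. Otherwise consider the run with classes $(\mathcal V^-,\mathcal U)$. On $E_1$, one of its answers agrees on block $J$ with $tw_{J,0}$ and with no other $tw_{J,l}$. At most $T$ of the $L+1$ indices can be singled out in this way.

Under $Q_0$, the vectors $w_{J,0},\dots,w_{J,L}$ are exchangeable and enter this run only as an unordered set. Hence $Q_0(E_1)\le T/L$. By (6) and Cauchy–Schwarz, $P(E_1)\le0.01$ and $Q(E_1)\le0.01$.

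**Bounding $E_2$.** Consider the run whose classes are all the decoys and $\mathcal U$. Under $Q$ every $v$-bit is fair, so this run is independent of $J$. It returns a decoy from block $J$ with probability at most $T/K=0.01$. It does so on $E_2\setminus E_1$. Thus $Q(E_2)\le0.02$, and (7) gives $P(E_2)\le0.02+o(1)$.

**Bounding $E_3$.** Work under $Q$. Condition on the data, with distinct indices, and on the coins, $J$, $\omega$, $\mathcal V^-$ and $\mathcal U^-$. This fixes every objective in the reference run.

The pairs $(c_{J,i},c'_{J,i})$ remain independent across $i$. A pair is uniform unless a $u$-bit $\xi$ was observed at $i$. In that case its law is

$$(z,z')\mapsto\tfrac14\big(1+\xi t(z+z')/2\big).$$

Each pair is thus exchangeable, with all four probabilities at least $1/8$. Consequently $h_*$ and $h:=h_{J,1}$ have the same conditional law, and Lemma 8 applies to $(h,c_J')$.

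Fix one call and rank sign vectors by the preference for $\omega[h]$, best first. Let $A$ be the shortest initial segment with $\Pr(h\in A)\ge p$. The probability that $h_*$ lies in $A$ and is not its last element is below $p$.

Let $A'$ be the set of values of $c_J'$ for which $\Pr(h\in A\mid c_J')<p^{64}$. By Lemma 8,

$$p^{64}\ge\Pr(h\in A,\ c_J'\in A')\ge\big(p\Pr(c_J'\in A')\big)^{32}.$$

So $\Pr(c_J'\in A')\le p$. The probability that no $h_{J,l}$ lies in $A$ is then at most $p+e^{-L'p^{64}}\le2p$.

Outside these two exceptional events, some decoy in block $J$ is at least as good as $v$. A union bound over calls gives $Q(E_3)\le3Tp+o(1)$. By (6), $P(E_3)\le0.01+o(1)$.

**Concluding.** Under $Q$ the reference output is independent of $\omega$. By (7), it satisfies $\omega\hat\theta\le0$ with $P$-probability at least $1/2-o(1)$. The actual output differs from it with probability at most $0.04+o(1)$. By (5), the estimator errs by at least $st/(10\sqrt K)$ with probability above $0.4$, on average over admissible problems. This proves Theorem 2, and Corollary 3 follows. □

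## C Proofs from Section 4

### C.1 From Learning to Debiasing

**Lemma 9.** *Assume (a), and consider a single stratum. Let $(R,v_0,\mathcal I)$ be either $(1,1/\pi_0,[1,4])$ or $(DY,\mu_0,[-1,1])$. From $\operatorname{poly}(k/\rho)\log(2/\zeta)$ observations, a circuit of polynomial size finds a function $v$ with values in $\mathcal I$ such that, with probability at least $1-\zeta$,*

$$\sup_{f\in\mathcal H_k}\big|\mathbb E[(R-Dv(x))f(x)]\big|\le\rho.$$

*Proof.* Start from $v=1$. Given $v$, attach to each observation a random sign with mean $(R-Dv(x))/8$. Let $\gamma$ be the largest power of two not exceeding $1/q(8k/\rho)$. If the supremum exceeds $\rho$, then with probability at least $1/2$ the learner returns $h$ with $\mathbb E[(R-Dv)h]\ge8\gamma$.

Repeat the learner, and estimate this correlation to within $\gamma$ on fresh data. Accept a candidate whose estimate is at least $2\gamma$, and stop if there is none. With the stated sample size, each round has probability at most $\zeta\gamma^2/10$ of stopping wrongly or accepting a correlation below $\gamma$.

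After an acceptance, replace $v$ by $v+\gamma h$, clipped to $\mathcal I$. Since $\mathbb E[R\mid x]=\pi_0v_0$, the potential $\mathbb E[D(v-v_0)^2]$ falls by at least

$$2\gamma\,\mathbb E[(R-Dv)h]-\gamma^2\ge\gamma^2.$$

It starts at no more than $9$, so there are at most $9/\gamma^2$ updates. □

**Proof that (a) implies (b) and (c).** Apply Lemma 9 in each stratum, using half of the sample. If the regression is the modelled error, use the first version and set $(\bar\mu,w)=(0,v)$. Otherwise use the second version and set $(\bar\mu,w)=(v,2)$. Let $\hat\theta$ be the average, over the remaining $n'$ observations, of

$$\psi=\bar\mu(W)+Dw(W)(Y-\bar\mu(W)).$$

Given the first half, its bias is $\mathbb E[D(w-1/\pi_0)(\mu_0-\bar\mu)]$. In both cases this is at most $\tau\rho$ in absolute value. Also $|\psi|\le5$, and outcome noise alone gives $\operatorname{Var}\psi\ge3/16$.

For (b), take $\rho=\eta/(CB)$ with $C$ large, and $\zeta=\eta/4$. Truncate the sample variance of $\psi$ to $[1/8,25]$ and multiply it by $n/n'$ to get $\hat\sigma^2$. The bias is at most $\eta/(C\sqrt n)$. The Berry–Esseen theorem, with Chebyshev's inequality for the sample variance, gives (b) once $n\ge\operatorname{poly}(kB/\eta)$.

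For (c), fix $\alpha\in(0,1/2)$ and take $\beta=0$, $\rho=n^{-2c}$ and $\zeta=n^{-2}$. With probability $1-o(1)$, every stratum has at least $n^{2\alpha}/8$ training observations. For small $c$ this is enough for Lemma 9. The error is then at most $n^{-\alpha-2c}+O_P(n^{-1/2})$, which gives (c) when $\alpha+c<1/2$. □

### C.2 Embedding a Learning Problem

Fix $k$ and $\rho$. An *instance* is a pair $(\mathcal D,f)$, where $\mathcal D$ is a law of $(x,y)$, $f\in\mathcal H_k$, and $|\operatorname{Cov}_{\mathcal D}(y,f(x))|\ge\rho/2$. Let $P_x$ be the marginal of $x$, and put $s(x)=\mathbb E[y\mid x]-\mathbb Ey$.

Let $0\le\tau\le1/2$, and let $\nu\le1/2$ be a power of two. For $b\in\{0,1\}$ we define a law $P^b_\tau$ of $(x,D,Y)$, with parameter $\theta^b$.

**The regression is modelled.** Let $D$ be fair. For treated units, draw $x\sim P_x$ and give $Y$ mean $\tau f(x)$. For controls, draw $x$ with density $1+b\nu s(x)/2$ relative to $P_x$. Then $\mu_0=\tau f$ and $|1/\pi_0-2|\le\nu$.

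**The Riesz weight is modelled.** Give $(x,D)$ the law $P_x(dx)\{1+(1-D)\tau f(x)\}/z$, where $z=2+\tau\mathbb Ef$. For treated units, give $Y$ mean $\nu(\mathbb Ey+bs(x))$. Then $1/\pi_0-2=\tau f$ and $|\mu_0|\le\nu$.

Both constructions have four properties.

**(P1)** *When $\tau=0$, one observation can be generated exactly from two examples $(x,y),(x',y')$ and fair coins.*

In the first construction, keep $x$ if $y\ge y'$ and take $x'$ otherwise. The result has density $1+s/2$. For a control, use it with probability $b\nu$ and use $x$ otherwise. In the second construction, keep $x$. For a treated unit, with probability $\nu$ use the outcome $y$ if $b=1$ and $y'$ if $b=0$. All other treatments and treated outcomes are fair coins.

**(P2)** *$\chi^2(P^b_\tau\|P^b_0)\le\tau^2$.*

The likelihood ratios are $1+\tau DYf$ and $2\{1+(1-D)\tau f\}/z$. Their variances are at most $\tau^2/2$ and $2\tau^2/z^2$, and $z\ge3/2$.

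**(P3)** *For every $\{0,1\}$-valued function $\varphi(x,D,Y)$, we have $|(P^1_\tau-P^0_\tau)\varphi|\le|\operatorname{Cov}_{\mathcal D}(y,h_\varphi(x))|$, where $|h_\varphi|\le1$ and $h_\varphi$ uses at most two evaluations of $\varphi$.*

In the first construction take $h_\varphi(x)=\varphi(x,0,0)$. In the second take $h_\varphi(x)=\{\varphi(x,1,1)-\varphi(x,1,-1)\}/2$. The difference equals the covariance times $\nu/4$ and $\nu/z$, respectively.

**(P4)** *$\theta^1-\theta^0$ equals $\tau\nu\operatorname{Cov}_{\mathcal D}(y,f)$ times a factor of at least $1/4$.*

The factor is $1/4$ in the first construction and $1/z$ in the second.

Given $K$ instances, define a stratified law $\mathbf P^b$ by drawing a uniform stratum $j$ and using $P^b_\tau$ for the $j$-th instance. It belongs to $\mathcal M(k,K,\tau,\nu)$. Its parameter is the average of the $K$ values $\theta^b$.

### C.3 Extracting an Adversary

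A *probe* is a circuit that reads examples from $\mathcal D$ and outputs a circuit $h$ with $|h|\le1$. Its *power* at $\mathcal D$ is $\mathbb E[\operatorname{Cov}_{\mathcal D}(y,h)^2]$, where the outer expectation is over $h$.

**Lemma 10.** *Let $n\tau^2\le K$, and draw $K$ instances independently from a finitely supported law $\Lambda$. Let $\phi$ be a circuit that tests $n$ observations. Suppose that its acceptance probabilities under $\mathbf P^1$ and $\mathbf P^0$, averaged over the instances, differ by at least $\kappa$. Then some probe has $\Lambda$-average power at least $\kappa^2/(en^2)$. Its size is polynomial in $n$, $k$, $\log(1/\nu)$ and the size of $\phi$.*

*Proof.* Choose a position $i\le n$ and a stratum $j\le K$ uniformly. Draw the observations before position $i$ from $\mathbf P^1$ and those after it from $\mathbf P^0$. Draw the coins of $\phi$. Let $\varphi(x,D,Y)$ be the output of $\phi$ when $((j,x),D,Y)$ is placed in position $i$, and put $h=h_\varphi$.

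Changing the observations from $\mathbf P^0$ to $\mathbf P^1$ one at a time, and using (P3), gives

$$\kappa\le n\,\mathbb E\,|\operatorname{Cov}_{\mathcal D_j}(y,h)|.$$

Generating $h$ in this way requires knowing $f_j$. Let $Q$ be the same experiment with $\tau$ set to zero in stratum $j$ only. Each observation falls in that stratum with probability $1/K$. By (P2), the likelihood ratio of the original experiment to $Q$ has second moment at most $(1+\tau^2/K)^n\le e$. By Cauchy–Schwarz,

$$\mathbb E_Q\big[\operatorname{Cov}_{\mathcal D_j}(y,h)^2\big]\ge\frac{\kappa^2}{en^2}.$$

Now condition on $i$, $j$, the coins of $\phi$, all stratum labels, and all observations outside stratum $j$. The $j$-th instance still has law $\Lambda$. Some value of the conditioning variables preserves the last inequality, and we hard-wire that value. By (P1), the remaining observations can be generated from at most $2n$ examples of $\mathcal D_j$. This defines the probe. □

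### C.4 From Debiasing to Learning

Assume (b) or (c). We choose parameters as follows, and put $\Delta=\tau\nu\rho/32$ in both cases.

- Under (b), assume $q\ge4$. Take $K=B=1$ and $\nu=1/2$. Let $z_0=\rho/(64q(k))$, $\eta=z_0/8$, $n=\lceil q(k/\eta)\rceil$ and $\tau=n^{-1/2}$.
- Under (c), take $K=\lceil n^{1-2\alpha}\rceil$, $\tau=n^{-\alpha}$, and a power of two $\nu\in(n^{-\beta}/4,n^{-\beta}/2]$. Choose $n$ large enough that (c) applies, $k\le n^c$, $\tau\le1/2$ and $n^{-c}<\rho/128$.

In both cases $n\tau^2\le K$, and $n$ and $1/\Delta$ can be taken polynomial in $k/\rho$.

**A probe for each distribution of instances.** Let $\Lambda$ be finitely supported. Group the instances by the sign of $\operatorname{Cov}(y,f)$ and by the interval of length $\Delta$ that contains $\theta^0$. Some group has mass at least $\Delta/6$. Draw all $K$ instances from $\Lambda$ conditioned on that group.

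By (P4), $|\theta^1-\theta^0|\ge4\Delta$, with a common sign. Hence one threshold $t$, with $O(\log(1/\Delta))$ bits, separates the parameters of $\mathbf P^0$ and $\mathbf P^1$ with margin $\Delta$ on each side. Let $\phi=\mathbf 1\{\hat\theta\le t\}$.

Under (c) the error bound is below $\Delta$, so $\phi$ has gap $\kappa\ge0.8$. Under (b) we have $z_0\hat\sigma\le\sqrt n\,\Delta$, so

$$\kappa\ge\Phi(z_0)-\Phi(-z_0)-2\eta\ge z_0/4.$$

Power is nonnegative. Lemma 10 therefore gives a probe of size $\operatorname{poly}(k/\rho)$ whose $\Lambda$-average power is at least $\kappa^2\Delta/(6en^2)$. This is at least some $\gamma=1/\operatorname{poly}(k/\rho)$. Neither $\gamma$ nor the size bound depends on $\Lambda$.

**One list of probes for all instances.** There are finitely many probes within the size bound. By the minimax theorem, some mixture of them has power at least $\gamma$ at every instance.

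Suppose that each probe reads at most $N$ examples. A covariance is the expectation of $\frac12(y-y')(h(x)-h(x'))$ over two fresh examples. So power is the expectation of a function of $N+4$ examples that is bounded by $4$. These examples take at most $2^{(N+4)(k+1)}$ values.

By Hoeffding's inequality and a union bound, some list of $O(Nk/\gamma^2)$ probes approximates the mixture to within $\gamma/2$ at all of these values. At every instance, some probe in the list thus has power at least $\gamma/2$.

**The learner.** Suppose that $\sup_f|\mathbb E[yf]|\ge\rho$. Then either $|\mathbb Ey|\ge\rho/4$, or $(\mathcal D,f)$ is an instance for some $f$.

Run each probe in the list $O(1/\gamma)$ times. In the second case, with probability at least $0.9$ some output has $\operatorname{Cov}(y,h)^2\ge\gamma/4$. For that output, $\max\{|\mathbb E[yh]|,|\mathbb Ey|\}\ge\sqrt\gamma/4$. Use fresh examples to select the best among the constants $\pm1$ and all the functions $\pm h$. This satisfies Definition 2 in both cases and proves Theorem 4. □

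**Proof of Remark 4.** When $K=1$, nothing in Lemma 10 needs to be hard-wired. The whole experiment $Q$ can be sampled, and the threshold can be drawn from a grid of $O(1/\Delta)$ points. This gives a single algorithm with inverse polynomial power at every instance. The reduction in Section C.1 is already an algorithm.

With $N$ extra draws of $(W,D)$, change all $n+N$ observations one at a time in Lemma 10. If the regression is modelled, the extra draws do not depend on $\tau$, so the likelihood ratio is unchanged. The power bound becomes $\kappa^2/(e(n+N)^2)$, and necessity follows as before. For sufficiency, apply the first version of Lemma 9 to the extra draws with $\rho=\eta/(C\sqrt n)$. The claim about extra draws is thus a statement about the modelled regression, and we make no such claim when the Riesz weight is the modelled error. □

## D Proofs from Section 5

### D.1 Proof of Corollary 5

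The link between parities and neurons follows [17, 9]. Let $|I|=l\ge2$, which holds with probability $1-o(1)$. Let $N_+$ count the coordinates in $I$ equal to $+1$, and put $j=\lfloor l/2\rfloor$. The function $f=\sigma((N_+-j)/l)$ belongs to $\mathcal H_k$.

Write $\sigma(z)=\gamma z+(1-\gamma)z_+$. The linear part is orthogonal to the parity. The correlation of $(N_+-j)_+$ with the parity is $2^{-l}$ times the $l$-th finite difference of $i\mapsto(i-j)_+$ at zero. The second difference of this function is $\mathbf 1\{i=j-1\}$. Hence

$$|\mathbb E[yf(x)]|=\frac{1-\gamma}{2l}\,2^{-l}\binom{l-2}{j-1}\ge\frac{1-\gamma}{8k^2}.$$

Under (a), the learner would therefore find a function with inverse polynomial correlation on fresh examples. This cannot happen with independent fair labels, so the two cases could be distinguished. Thus (a) fails, and Theorem 4 applies. □

To verify the claim about fitting, let $\gamma>0$ and let $\Sigma$ be an antiderivative of $\sigma$. Write $\tilde x\in\mathbb R^p$ for the input and $\mu_0=\sigma(w_*'\tilde x)$. Let $\hat w$ minimize the convex loss $\mathbb E_n[D\{\Sigma(w'\tilde x)-Yw'\tilde x\}]$, and put $d=D(\hat w-w_*)'\tilde x$. The first-order condition gives

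$$\gamma\|d\|_{2,n}^2\le\mathbb E_n[(Y-\mu_0)d].$$

Given the design, $d$ lies in a fixed space of dimension at most $p$. Projecting the noise on that space gives $\mathbb E\|d\|_{2,n}^2\le p/(\gamma^2n)$. The claim follows because $\sigma$ is 1-Lipschitz.

### D.2 Proof of Corollary 6

Let $y=1$ exactly when a DNF formula with $t$ terms is true. If $\Pr(y=1)\ge1/4$, some term $f$ has $\mathbb E[yf]=\Pr(f=1)\ge1/(4t)$. Otherwise the empty conjunction has $|\mathbb E[yf]|\ge1/2$. This holds under every distribution of $x$.

By Theorem 4, either (b) or (c) therefore gives a distribution-free weak learner for DNF formulas, after randomized rounding of its output. Boosting [25] converts it into a PAC learner. □
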